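\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tp}{^{\top}}
\newcommand{\dev}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
  {\Large\bf A sharp weighted Lipschitz condition for empirical losses
    on $\ell_1$ balls with bounded covariates}\\[1em]
  Short title: Weighted Lipschitz condition and Lasso\\[1em]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Error bounds for Lasso in generalized linear models rest on bounds
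  for the fluctuation of the empirical loss over an $\ell_1$ ball.  We
  find the worst case fluctuation, over $N\times p$ designs with
  entries in $[-1,1]$, for every loss whose random part is a
  continuous function $f$ of the linear predictor times a random sign
  or a standard Gaussian variable.  On the unit ball and for
  $p\ge N^2$, its mean is, up to absolute constants, $N$ times the
  modulus of continuity of $f\circ\cos$ at $\sqrt{\ln(2p)/N}$.  The
  upper bound holds for all $p$ and extends to general losses.  Thus
  the rate $\sqrt{N\ln p}$ is governed by the supremum of
  $\sqrt{1-t^2}\,|f'(t)|$, which can be finite when $f$ is not
  Lipschitz.  We also remove the term linear in the diameter from
  Chi's bound on stochastic Taylor remainders of order $m\ge1$, and
  show that his factor $\sqrt{\ln p^m}$ is necessary when
  $m\ln(2p)\le\min(N,\sqrt p)$.  An application to $\ell_1$
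  constrained nonlinear regression is given.
\end{abstract}

\section{Introduction} \label{sec:intro}
Consider independent observations $(Y_i,X_i)$, $i\le N$, with
covariates $X_i\in[-1,1]^p$ that may be fixed or random, and the
total loss $\sum_{i\le N}\gamma_i(X_i\tp v,Y_i)$ of a parameter value
$v\in\Reals^p$.  Write $\dev{\zeta}=\zeta-\E\zeta$.  To analyze a
Lasso type estimator, one fixes $\theta\in\Reals^p$ and needs to
control
\begin{align} \label{eq:S}
  S(R)=\sup_{\norm{v-\theta}_1\le R}|\Delta(v)|,\qquad
  \Delta(v)=\sum_{i\le N}
  \dev{\gamma_i(X_i\tp v,Y_i)-\gamma_i(X_i\tp\theta,Y_i)}.
\end{align}
Chi \cite{chi} called a tail bound for
$\sup_v|\Delta(v)|/\norm{v-\theta}_1$ a local stochastic Lipschitz
(LSL) condition.  He derived one for losses with a bounded Lipschitz
derivative, from a more general bound on the remainder of the Taylor
expansion of $\Delta$ to any order $m$.  This article asks how far the
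hypotheses and the bounds of \cite{chi} can be improved.

Part of the answer is known.  If the losses are $F$-Lipschitz, the
contraction principle \cite{lt} bounds $\E S(R)$ by a multiple of
$FR\sqrt{N\ln(2p)}$.  Peeling then gives the LSL condition outside a
small neighborhood of $\theta$, with no smoothness at all
\cite{vdg13,beyhum}.  There are versions for several linear predictors
\cite{chi2,vdg13,maurer} and for directional derivatives of nonconvex
losses \cite{mei,elsener}.  All of these measure a function by its
ordinary Lipschitz constant.  Since linear losses attain the bound,
one might expect this constant to be the right quantity.

A device in \cite{chi} shows that it is not.  Let
$\gamma_i(t,y)=yt^m$ with $Y_i$ random signs, and let $\theta=0$.
Contraction bounds $\E S(1)$ by a multiple of $m\sqrt{N\ln(2p)}$.  But
$(X_i\tp v)^m$ is linear in the $m$-th tensor power of $v$, which lies
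in an $\ell_1$ ball of dimension $p^m$.  This gives
$\sqrt{2N\ln(2p^m)}$, so $m$ has become $\sqrt m$.

We show that the saving does not depend on polynomial structure, and
we find its extent.  For every continuous $f$ and $p\ge N^2$, the
largest value of $\E S(1)$ over designs, for the loss $yf(t)$, is
within absolute constant factors of
\begin{align} \label{eq:answer}
  N\max\Big\{|f(\cos\alpha)-f(\cos\beta)|:\
  |\alpha-\beta|\le\sqrt{\ln(2p)/N}\Big\}.
\end{align}
Consequently, the Lipschitz constant of $f$ should be replaced with
$\sup_t\sqrt{1-t^2}\,|f'(t)|$, and for no $f$ can it be replaced with
anything of smaller order.  The weighted constant is of order
$\sqrt m$ for $t^m$.  It is finite for $\sqrt{1+t}$ and $\arcsin t$,
to which the contraction principle does not apply.

The difficulty in the upper bound is that many scales contribute at
once.  Bounding them one at a time costs a logarithm, as it does when
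Dudley's integral is applied to an $\ell_1$ ball \cite{vdg13}.  We
instead attach independent Gaussian variables to the scales, and show
by an entropy inequality that all the scales together cost a single
$\ln(2p)$.  The lower bound comes from convex hulls of biased random
signs.

Section \ref{sec:bounds} states the upper and lower bounds, including
those for Taylor remainders.  Section \ref{sec:lasso} shows that the
same weighted constant determines the worst case minimax risk of
$\ell_1$ constrained regression with a given link.  The proofs are in
Section \ref{sec:proof}.

\subsection{Notation}
The letters $c$ and $C$ stand for positive absolute constants that may
vary between occurrences.  The closed unit $\ell_1$ ball of $\Reals^p$
is $\ball$.  A \emph{design} is a nonrandom matrix
$X\in[-1,1]^{N\times p}$ with rows $X_i\tp$.  For $n\ge1$, let
$$
\eta_n=\sqrt{\ln(2p)/n}.
$$
For $f\in C[-1,1]$ and $\eta>0$, define
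$$
\Omega(f,\eta)=\max_{\alpha,\beta\in[0,\pi],\,|\alpha-\beta|\le\eta}
|f(\cos\alpha)-f(\cos\beta)|,\qquad
\norm{f}_*=\sup_{\eta>0}\frac{\Omega(f,\eta)}{\eta}.
$$
If $f$ is absolutely continuous, $\norm f_*$ is the essential supremum
of $\sqrt{1-t^2}\,|f'(t)|$.  Otherwise it is infinite.  Subdividing an
interval gives
\begin{align} \label{eq:subadd}
  \Omega(f,\eta')\le(1+\eta'/\eta)\,\Omega(f,\eta),\qquad
  \eta,\eta'>0,
\end{align}
and it follows that $\Omega(f,\eta)/\eta\to\norm f_*\in[0,\infty]$ as
$\eta\to0$.

\subsection{Notes}
The scales $d_j$ of the covariates in \cite{chi} are here absorbed
into $v$.  Our lower bounds concern the worst design, which depends on
the loss.  Particular designs may behave better.

The weight $\sqrt{1-t^2}$ is classical in polynomial approximation
\cite{ditzian}.  The proof of the upper bound uses Maurey's sampling
method \cite{pisier}, the mutual information bound on selection bias
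of Russo and Zou \cite{russo}, and the monotonicity of entropy per
symbol, a case of Han's inequality \cite{han}.  A different multiscale
use of mutual information appears in \cite{asadi}.  That the convex
hull of unbiased random sign vectors contains a large cube is known
\cite{giannopoulos}, and the method of proving such inclusions through
probabilities of half-spaces and VC theory is that of \cite{guedon}.
What we need in addition is a cube of the right size arbitrarily close
to a corner of $[-1,1]^N$.

\section{Upper and lower bounds} \label{sec:bounds}

\subsection{General loss function}
All functions $\gamma_i$ are taken to be measurable.
\begin{assumption}[Boundedness] \label{a:bounded}
  The pairs $(Y_i,X_i)$, $i\le N$, are independent, and
  $|X_{ij}|\le1$ for all $i\le N$, $j\le p$ with probability (w.p.) 1.
\end{assumption}

\begin{theorem} \label{thm:upper}
  Under Assumption \ref{a:bounded}, fix $\theta\in\Reals^p$ and $R>0$.
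  Suppose that w.p.~1 each function
  $$
  f_i(t)=\gamma_i(X_i\tp\theta+Rt,Y_i)-\gamma_i(X_i\tp\theta,Y_i)
  $$
  is continuous on $[-1,1]$, and $\E\,\Omega(f_i,\eta_N)^2<\infty$.
  Then
  $$
  \E S(R)\le36\sqrt{N\sum_{i\le N}\E\,\Omega(f_i,\eta_N)^2}
  \le36\sqrt{\ln(2p)\sum_{i\le N}\E\norm{f_i}_*^2}.
  $$
\end{theorem}

This yields an LSL condition that allows the derivative of the loss to
be unbounded.  As in \cite{vdg13}, the denominator has an
exponentially small floor.

\begin{cor} \label{cor:lsl}
  Under Assumption \ref{a:bounded}, suppose that w.p.~1 each function
  $t\mapsto\gamma_i(X_i\tp\theta+t,Y_i)$ is absolutely continuous on
  $[-R,R]$, with derivative bounded in absolute value by
  $G/\sqrt{1-t^2/R^2}$ for a constant $G$.  Then for $q\in(0,1)$,
  w.p.~at least $1-q$,
  $$
  \sup_{\norm{v-\theta}_1\le R}
  \frac{|\Delta(v)|}{\max(\norm{v-\theta}_1,2^{-p}R)}
  \le CG\sqrt{N\ln(2p/q)}.
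  $$
\end{cor}

\subsection{Binary and Gaussian cases}
Now let the covariates be fixed, let $\theta=0$, $R=1$, and suppose
the following.
\begin{assumption}[Product form] \label{a:product}
  For some $f\in C[-1,1]$, $\gamma_i(t,y)=yf(t)$ for all $i\le N$.
  The $Y_i$ are i.i.d., and either uniform on $\{-1,1\}$ or $N(0,1)$.
\end{assumption}
Only the random part of a loss enters \eqref{eq:S}.  The assumption
therefore covers any continuous loss $\gamma$ with a fair binary
response, by taking $f=[\gamma(\cdot,1)-\gamma(\cdot,-1)]/2$.  It also
covers the square loss $(y-f(t))^2/2$ with standard Gaussian noise.

\begin{theorem} \label{thm:lower}
  Under Assumption \ref{a:product}, for each integer
  $1\le n\le\min(N,\sqrt p)$, there is a design such that
  $$
  \prob\big\{S(1)\ge c\sqrt{Nn}\,\Omega(f,\eta_n)\big\}\ge1/24.
  $$
\end{theorem}

Let $W(f)$ be the supremum of $\E S(1)$ over all $N\times p$ designs.
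The two theorems together give \eqref{eq:answer}.

\begin{cor} \label{cor:sharp}
  Under Assumption \ref{a:product}, the following hold.
  \begin{itemize}
  \item[1)] If $p\ge N^2$, then
    $cN\,\Omega(f,\eta_N)\le W(f)\le36N\,\Omega(f,\eta_N)$.
  \item[2)] For all $N$ and $p$, $W(f)\le36\norm f_*\sqrt{N\ln(2p)}$.
    If $f$ is fixed, $p\to\infty$ and $\ln p=o(N)$, then
    $$
    \liminf\frac{W(f)}{\sqrt{N\ln(2p)}}\ge c\norm f_*,
    $$
    including when $\norm f_*=\infty$.
  \end{itemize}
\end{cor}

The supremum in Corollary \ref{cor:lsl} is at least $S(R)/R$.  Hence
for losses of product form, the hypothesis of that corollary is
necessary for its conclusion to hold for all $N$, $p$ and designs, up
to an absolute factor in $G$.  The table below lists some cases of
part 1), for $p\ge N^2$ and $\ln(2p)\le N$.
$$
\begin{array}{l|c|c}
  f(t) & \text{Lipschitz constant} & \text{order of } W(f)\\ \hline
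  \sqrt{1+t} & \infty & \sqrt{N\ln(2p)}\\
  \sqrt{|t|} & \infty & N^{3/4}(\ln(2p))^{1/4}\\
  t^m,\ m=1,2,\ldots & m & \min\big(N,\sqrt{mN\ln(2p)}\big)\\
  e^{\lambda(t-1)},\ \lambda\ge1 & \lambda &
  \min\big(N,\sqrt{\lambda N\ln(2p)}\big)
\end{array}
$$
The first two functions have ordinary moduli of continuity of the same
order.  A square root singularity costs nothing at the end of the
range of the linear predictor, and costs a power of $N/\ln(2p)$ in the
interior.

\subsection{Remainder of Taylor expansion}
We return to general losses and covariates.  Let $D_0\subset\Reals^p$
have $\ell_1$ diameter $R\in(0,\infty)$, and fix $\theta\in D_0$.
\begin{assumption}[Regularity] \label{a:regular}
  There are an integer $m\ge1$, constants $F_m,F_{m+1}>0$ and open
  intervals $(a_i,b_i)$ such that the following holds w.p.~1 for all
  $i\le N$.  For every $v\in D_0$, $X_i\tp v\in(a_i,b_i)$.  On this
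  interval, $\gamma_i(\cdot,Y_i)$ has an $m$-th derivative that is
  bounded in absolute value by $F_m$ and is $F_{m+1}$-Lipschitz.
\end{assumption}
Let $\rho_i(t)$ be $\gamma_i(X_i\tp\theta+t,Y_i)$ minus its Taylor
polynomial of degree $m$ at $t=0$.  Put $\xi(\theta)=0$ and, for
$v\ne\theta$,
$$
\xi(v)=\norm{v-\theta}_1^{-m}\sum_{i\le N}\dev{\rho_i(X_i\tp(v-\theta))}.
$$
Also let
$$
\phi=\min\Big(\frac{2F_m}{m!},\frac{F_{m+1}R}{(m+1)!}\Big),\quad
B=\phi\sqrt{\E\max_{j\le p}\sum_{i\le N}X_{ij}^{2m}},\quad
\Lambda=\ln\Big(e+\frac{F_{m+1}R}{F_m}\Big).
$$
Theorem 2.1 of \cite{chi} says that w.p.~at least $1-q$,
\begin{align} \label{eq:chi}
  \sup_{v\in D_0}|\xi(v)|\le
  A\sqrt{2\ln(2p)}+B\sqrt{2\ln(p^m/q)}+8\phi\ln(p^m/q),
\end{align}
where $A$ is of order
$(F_{m+1}R/m!)\,\E\max_j(\sum_iX_{ij}^2)^{1/2}$.  For covariates equal
to $\pm1$, $A\ge4(m+1)B$, and $A/B$ grows linearly as $R\to\infty$.

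\begin{theorem} \label{thm:taylor}
  1) Under Assumptions \ref{a:bounded} and \ref{a:regular}, for
  $q\in(0,1)$, w.p.~at least $1-q$,
  $$
  \sup_{v\in D_0}|\xi(v)|\le
  CB\sqrt{m\ln(2p)+\ln(\Lambda/q)}+C\phi\ln(2m\Lambda/q).
  $$
  2) For all $N,p,m\ge1$ and $F_m,F_{m+1},R>0$, there is a model
  satisfying these assumptions for which, w.p.~at least $1/24$,
  $$
  \sup_{v\in D_0}|\xi(v)|\ge
  c\phi\sqrt{N\min\big(m\ln(2p),N,\sqrt p\big)}.
  $$
\end{theorem}

Since $B\le\phi\sqrt N$, the two parts match for fixed $q<1/24$
whenever $m\ln(2p)\le\min(N,\sqrt p)$ and $\Lambda\le(2p)^m$.  In this
range, the first term of \eqref{eq:chi} can be deleted at the price of
an absolute factor, and the second term is of optimal order, including
the exponent in $p^m$.  For $m=1$, part 1) is essentially the known
contraction and peeling bound.  We make no claim that $\ln\Lambda$ is
needed.

\section{An application to high dimensional Lasso} \label{sec:lasso}
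Corollary \ref{cor:sharp} limits what a uniform bound on the loss can
achieve.  We next show that $\norm f_*$ also limits what any estimator
can achieve.  Let $X$ be a design, $f\in C[-1,1]$ a known link, and
$$
Y_i=f(X_i\tp\theta)+\sigma g_i,\qquad\theta\in\ball,
$$
with $\sigma>0$ and $g_i$ i.i.d.~$N(0,1)$.  Consider Lasso in its
constrained form,
$$
\widehat\theta\in\mathop{\arg\min}_{v\in\ball}
\sum_{i\le N}\big(Y_i-f(X_i\tp v)\big)^2.
$$
Apply $f$ to vectors coordinatewise, and denote the minimax risk on
the worst design by
$$
\mathcal R=\sup_X\ \inf_{\widehat\mu}\ \sup_{\theta\in\ball}\
N^{-1}\E\norm{\widehat\mu-f(X\theta)}_2^2,
$$
where $\widehat\mu$ ranges over all $\Reals^N$ valued estimators.

\begin{theorem} \label{thm:lasso}
  1) For every design and every $\theta\in\ball$,
  $$
  N^{-1}\E\norm{f(X\widehat\theta)-f(X\theta)}_2^2
  \le4\pi\sigma\norm f_*\sqrt{\ln(2p)/N}.
  $$
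  2) Fix $f$ and $\sigma$.  If $N\to\infty$, $\ln p=o(N)$ and
  $N\ln(2p)=o(p)$, then
  $$
  \liminf\frac{\mathcal R}{\sqrt{\ln(2p)/N}}\ge
  \frac{\sigma\norm f_*}{96},
  $$
  including when $\norm f_*=\infty$.
\end{theorem}

In this regime, the rate $\sqrt{\ln(2p)/N}$, familiar from linear
models on $\ell_1$ balls \cite{rwy}, is attainable on all designs
exactly when $\norm f_*<\infty$.  In that case Lasso attains it, with
the optimal dependence on the link up to an absolute factor.  For the
power links $(1+t)^\kappa$, $\kappa>0$, the condition is
$\kappa\ge1/2$.

\begin{example} \rm
  The likelihood example in \cite{chi} requires a bounded score.  To
  see how Theorem \ref{thm:upper} is used without one, let $X$ be a
  design and let $Y_i\in\{-1,1\}$ be independent with laws $P_{c_i}$,
  where
  $$
  P_t(y)=(1+yt)/2,\qquad c_i=X_i\tp\theta,\qquad\theta\in\ball.
  $$
  The probabilities may be 0 or 1.  Let $\widehat\theta$ maximize the
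  likelihood over $\ball$.  Following a standard device \cite{vdg00},
  set
  $$
  \gamma_i(t,y)=\ln\frac{P_t(y)+P_{c_i}(y)}{2P_{c_i}(y)}
  \quad\text{when }P_{c_i}(y)>0.
  $$
  Since $\sqrt{1-t^2}\le2\sqrt{P_t(y)}$,
  $$
  \sqrt{1-t^2}\,\Big|\frac{\partial\gamma_i(t,y)}{\partial t}\Big|
  \le\frac{\sqrt{P_t(y)}}{P_t(y)+P_{c_i}(y)}
  \le\frac1{2\sqrt{P_{c_i}(y)}},
  $$
  so $\E\norm{\gamma_i(\cdot,Y_i)}_*^2\le1/2$.  Apply Theorem
  \ref{thm:upper} to the unit ball centered at the origin.  As
  $\gamma_i(c_i,\cdot)=0$, the triangle inequality gives
  $\E\sup_{v\in\ball}|\sum_i\dev{\gamma_i(X_i\tp v,Y_i)}|\le CN\eta_N$.

  By concavity of the logarithm,
  $\sum_i\gamma_i(X_i\tp\widehat\theta,Y_i)\ge0$.  Let
  $d_H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.  The number
  $-\E\gamma_i(t,Y_i)$ is a Kullback--Leibler divergence, so it is at
  least $d_H^2(P_{c_i},(P_t+P_{c_i})/2)\ge d_H^2(P_{c_i},P_t)/16$.
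  Therefore
  $$
  \frac1N\sum_{i\le N}
  \E\,d_H^2\big(P_{c_i},P_{X_i\tp\widehat\theta}\big)
  \le C\sqrt{\ln(2p)/N}.
  $$
\end{example}

\section{Proofs} \label{sec:proof}
Below, $g_i$ are i.i.d.~$N(0,1)$ and independent of the data whenever
they serve as multipliers.  We use the following known results.  In
(F1)--(F3), all processes have continuous paths on a compact metric
space.
\begin{itemize}
\item[(F1)] Symmetrization (\cite{lt}, Lemma 6.3 and (4.8)).  If
  $\zeta_i$ are independent processes with integrable sup norms, then
  $\E\sup|\sum_i\dev{\zeta_i}|\le\sqrt{2\pi}\,\E\sup|\sum_ig_i\zeta_i|$.
  Also, a centered Gaussian process $\Gamma$ that vanishes at some
  fixed point satisfies $\E\sup|\Gamma|\le2\E\sup\Gamma$.
\item[(F2)] Sudakov--Fernique inequality (\cite{vershynin}, Theorem
  7.2.11).  If centered Gaussian processes satisfy
  $\E(\Gamma(u)-\Gamma(u'))^2\le\E(\Gamma'(u)-\Gamma'(u'))^2$ for all
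  $u,u'$, then $\E\sup\Gamma\le\E\sup\Gamma'$.
\item[(F3)] Klein--Rio inequality \cite{klein}, in the form of
  \cite{chi2}, Lemma 3.3.  If $\zeta_i$ are independent centered
  processes with $|\zeta_i|\le b$ and $\sum_i\E\zeta_i(u)^2\le s^2$
  for all $u$, then $Z=\sup|\sum_i\zeta_i|$ satisfies
  $\prob\{Z>2\E Z+s\sqrt{2x}+4bx\}\le e^{-x}$ for $x>0$.
\item[(F4)] Feige's inequality (\cite{feige}, Theorem 1).  If
  $U_1,\ldots,U_n$ are independent, nonnegative and have mean 1, then
  $\prob\{\sum_iU_i<n+1\}\ge1/13$.
\item[(F5)] The $\varepsilon$-net theorem (\cite{haussler};
  \cite{matousek}, Theorem 10.2.4).  If $P$ is a probability measure
  on a finite subset of $\Reals^n$ and $0<\delta\le1/2$, then some set
  of at most $C(n/\delta)\ln(1/\delta)$ points of that subset meets
  every closed half-space of $P$-measure at least $\delta$.
\end{itemize}

Given $X$, let $x_{ij}$, $j\le2p$, be the entries of the matrix
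$(X,-X)$.  The vectors $Xu$, $u\in\ball$, are exactly those with
coordinates
\begin{align} \label{eq:simplex}
  t_i(w)=\sum_{j\le2p}w_jx_{ij},
\end{align}
where $w$ is a probability vector.  We write $\E_w$ for expectation
over indices $J_1,J_2,\ldots$ drawn independently from $w$, and
$J^k=(J_1,\ldots,J_k)$.

\subsection{Proofs for Section \ref{sec:bounds}}
The upper bounds rely on two lemmas, which are proved in Section
\ref{sec:lemmas}.

\begin{lemma} \label{lemma:entropy}
  For $k\le K$, let $\Psi_k:\{1,\ldots,M\}^k\to\Reals^d$, and let
  $\bg_k$ be independent standard Gaussian vectors in $\Reals^d$.
  Suppose $\sum_{k\le K}k\,\E_w\norm{\Psi_k(J^k)}_2^2\le V$ for every
  probability vector $w$ on $\{1,\ldots,M\}$.  Then
  $$
  \E\sup_w\sum_{k\le K}\bg_k\tp\E_w\Psi_k(J^k)\le\sqrt{2V\ln M}.
  $$
\end{lemma}

\begin{lemma} \label{lemma:contraction}
  For every design and all nonrandom $f_1,\ldots,f_N\in C[-1,1]$,
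  $$
  \E\sup_{u\in\ball}\sum_{i\le N}g_if_i(X_i\tp u)
  \le2\pi\sqrt{\ln(2p)\sum_{i\le N}\norm{f_i}_*^2}.
  $$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  Condition on the data.  Let $\Omega_i=\Omega(f_i,\eta_N)$ and define
  $$
  \tilde f_i(\cos\alpha)=\min_{\beta\in[0,\pi]}
  \big\{f_i(\cos\beta)+\Omega_i|\alpha-\beta|/\eta_N\big\},
  \qquad\alpha\in[0,\pi].
  $$
  Then $\norm{\tilde f_i}_*\le\Omega_i/\eta_N$, and
  $0\le f_i-\tilde f_i\le\Omega_i$ by \eqref{eq:subadd}.  As
  $f_i(0)=0$, the functions $f_i$ and $\tilde f_i-\tilde f_i(0)$
  differ by at most $\Omega_i$.  By Lemma \ref{lemma:contraction} and
  the second part of (F1),
  $$
  \E_g\sup_{u\in\ball}\Big|\sum_ig_if_i(X_i\tp u)\Big|
  \le4\pi\sqrt{N\sum_i\Omega_i^2}+\sum_i\Omega_i
  \le14\sqrt{N\sum_i\Omega_i^2}.
  $$
  The first part of (F1), Jensen's inequality and $14\sqrt{2\pi}<36$
  give the first bound.  The second follows from
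  $\Omega_i\le\eta_N\norm{f_i}_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lsl}]
  Let $0<r\le R$, and form the functions $f_i$ with $r$ in place of
  $R$.  Since $1-t^2\le1-r^2t^2/R^2$, we have $\norm{f_i}_*\le Gr$,
  and so $|f_i|\le\pi Gr/2$.  Changing one observation thus changes
  $S(r)$ by at most $\pi Gr$.  By Theorem \ref{thm:upper} and the
  bounded differences inequality \cite{mcdiarmid}, w.p.~at least
  $1-q/p$,
  $$
  S(r)\le36Gr\sqrt{N\ln(2p)}+\pi Gr\sqrt{N\ln(p/q)/2}.
  $$
  Take a union bound over $r=2^{-k}R$, $0\le k<p$.  For each $v$ with
  $\norm{v-\theta}_1\le R$, one of these radii satisfies
  $\norm{v-\theta}_1\le r\le2\max(\norm{v-\theta}_1,2^{-p}R)$.
\end{proof}

The lower bounds rely on a third lemma, also proved in Section
\ref{sec:lemmas}.

\begin{lemma} \label{lemma:cube}
  There is an absolute constant $p_0$ with the following property.
  Let $p\ge p_0$ and $1\le n\le\sqrt p$.  Let $a=\cos\alpha$ and
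  $b=\cos\beta$, with $\alpha,\beta\in[0,\pi]$ and
  $|\alpha-\beta|\le\eta_n$.  Let $I$ be the closed interval with
  endpoints $a$ and $(a+b)/2$.  Then $I^n$ lies in the convex hull of
  $p$ points of $[-1,1]^n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  First let $p\ge p_0$.  Choose $\alpha,\beta$ attaining
  $\Omega(f,\eta_n)$.  After exchanging them if necessary, the
  interval $I$ of Lemma \ref{lemma:cube} satisfies
  \begin{align} \label{eq:length}
    \text{length of }f(I)\ \ge\ \Omega(f,\eta_n)/2.
  \end{align}
  Use the $p$ points of the lemma as the columns of an $n\times p$
  matrix.  Split $\{1,\ldots,N\}$ into $n$ blocks with sizes
  $N_l\in[N/(2n),2N/n]$, and let $X_i\tp$ be the $l$-th row of that
  matrix for each $i$ in block $l$.  Then
  \begin{align} \label{eq:blocks}
    \text{every vector in $I^N$ that is constant on blocks equals $Xu$
      for some }u\in\ball.
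  \end{align}
  If $p<p_0$, it is enough to treat $n=1$, because
  $\Omega(f,\eta_1)\ge p_0^{-1/4}\sqrt n\,\Omega(f,\eta_n)$.  In this
  case \eqref{eq:length} and \eqref{eq:blocks} hold with $I=[-1,1]$
  and all $X_{ij}=1$.

  Let $T_l$ be the sum of the $Y_i$ in block $l$, and let
  $T=\sum_{l\le n}|T_l|$.  The difference between the maximum and the
  minimum of $\sum_iY_if(X_i\tp u)$ over $\ball$ is at most $2S(1)$.
  By \eqref{eq:length} and \eqref{eq:blocks}, it is at least
  $T\,\Omega(f,\eta_n)/2$.  Hence $S(1)\ge T\,\Omega(f,\eta_n)/4$.

  Since $\E T_l^4\le3N_l^2$, H\"older's inequality gives
  $\E|T_l|\ge(\E T_l^2)^{3/2}(\E T_l^4)^{-1/2}\ge\sqrt{N_l/3}$.  So
  $\E T\ge\sqrt{Nn/6}$, while $\E T^2\le n\sum_l\E T_l^2=Nn$.  By the
  Paley--Zygmund inequality,
  $\prob\{T\ge\E T/2\}\ge(\E T)^2/(4\E T^2)\ge1/24$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
  The upper bounds are Theorem \ref{thm:upper} with
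  $f_i=Y_i(f-f(0))$.  For the lower bounds, apply Theorem
  \ref{thm:lower} with $n=\min(N,\lfloor\sqrt p\rfloor)$.  In part 1),
  $n=N$.  In part 2), $\eta_n\to0$, and
  $\sqrt{Nn}\,\Omega(f,\eta_n)/\sqrt{N\ln(2p)}
  =\Omega(f,\eta_n)/\eta_n\to\norm f_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:taylor}]
  1) Extend the $m$-th derivative of $\gamma_i(\cdot,Y_i)$
  continuously by constants outside $(a_i,b_i)$.  This defines
  $\rho_i$ on $\Reals$, with
  $|\rho_i^{(m)}(t)|\le\min(2F_m,F_{m+1}|t|)$.  For $0<r\le R$, let
  $\phi_r$ be $\phi$ with $r$ in place of $R$.  Integration gives
  \begin{align} \label{eq:rho}
    |\rho_i(t)|\le\phi_r|t|^m,\qquad
    |\rho_i'(t)|\le(m+1)\phi_r|t|^{m-1},\qquad|t|\le r.
  \end{align}
  We first bound the mean of
  $$
  Z(r)=r^{-m}\sup_{u\in\ball}\Big|\sum_i\dev{\rho_i(rX_i\tp u)}\Big|.
  $$

  Condition on the data.  Along with \eqref{eq:simplex}, let
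  $\tau_i(w)=\sum_jw_j|x_{ij}|\ge|t_i(w)|$.  Let $(t,\tau)$ and
  $(s,\tau')$ be the values of $(t_i,\tau_i)$ at two probability
  vectors.  By \eqref{eq:rho},
  \begin{align*}
    r^{-m}|\rho_i(rt)-\rho_i(rs)|
    &\le2\phi_r\big|t|t|^{m-1}-s|s|^{m-1}\big|\\
    &\le2\phi_r\sqrt{(t^m-s^m)^2+(t^{m-1}\tau-s^{m-1}\tau')^2}.
  \end{align*}
  In the last step, the first square suffices if $m$ is odd or
  $st\ge0$, and the second suffices otherwise.

  Let $\Psi_m(j_1,\ldots,j_m)\in\Reals^{2N}$ have coordinates
  $x_{ij_1}\cdots x_{ij_m}$ and
  $x_{ij_1}\cdots x_{ij_{m-1}}|x_{ij_m}|$, $i\le N$.  Their means
  under $\E_w$ are $t_i^m$ and $t_i^{m-1}\tau_i$.  By H\"older's
  inequality, $\norm{\Psi_m}_2^2\le2Q$, where
  $Q=\max_j\sum_iX_{ij}^{2m}$.  Now (F2) and Lemma
  \ref{lemma:entropy}, with $\Psi_k=0$ for $k<m$, give
  $$
  \E_g\sup_{u\in\ball}r^{-m}\sum_ig_i\rho_i(rX_i\tp u)
  \le4\phi_r\sqrt{mQ\ln(2p)}.
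  $$
  By (F1), $\E Z(r)\le C(\phi_r/\phi)B\sqrt{m\ln(2p)}$.

  By convexity, $\sum_i|X_i\tp u|^{2m}\le Q$ on $\ball$.  So by
  \eqref{eq:rho}, (F3) applies with $b=2\phi_r$ and
  $s=(\phi_r/\phi)B$.  For $k\ge0$, put $r_k=Re^{-k/m}$ and
  $x_k=\ln(1/q)+2\ln(k+2)$.  As $\sum_ke^{-x_k}\le q$, w.p.~at least
  $1-q$ we have, for all $k$,
  \begin{align} \label{eq:shell}
    Z(r_k)\le C\,\frac{\phi_{r_k}}{\phi}
    \Big(B\sqrt{m\ln(2p)}+B\sqrt{x_k}+\phi x_k\Big).
  \end{align}
  Let $y=\max(k/m-\Lambda,0)$.  From $F_{m+1}R/(m+1)!\le e^\Lambda\phi$
  we get $\phi_{r_k}/\phi\le e^{-y}$.  Also $k+2\le3m\Lambda(1+y)$, so
  $e^{-y}x_k\le C\ln(2m\Lambda/q)$.  Since $\ln(2m)\le m\ln(2p)$, the
  right side of \eqref{eq:shell} is at most the asserted bound,
  uniformly in $k$.  Finally, each $v\ne\theta$ in $D_0$ satisfies
  $r_{k+1}<\norm{v-\theta}_1\le r_k$ for some $k$, and then
  $|\xi(v)|\le eZ(r_k)$.

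  2) Let $r=R/2$, $D_0=r\ball$, $\theta=0$, and let the $Y_i$ be
  independent random signs.  Let $\gamma_i(t,y)=y\rho(t)$, where
  $\rho=0$ on $(-\infty,0]$ and, for $t>0$,
  $$
  \rho(t)=\frac{t^m}{m!}\int_0^1m(1-z)^{m-1}\min(F_m,F_{m+1}tz)\,
  \mathrm dz.
  $$
  Then $\rho^{(m)}(t)=\min(F_m,F_{m+1}\max(t,0))$, so Assumption
  \ref{a:regular} holds and $\rho_i=Y_i\rho$.  With
  $f(t)=r^{-m}\rho(rt)$,
  $$
  \sup_{v\in D_0}|\xi(v)|\ge
  \sup_{u\in\ball}\Big|\sum_iY_if(X_i\tp u)\Big|.
  $$
  Restricting the integral to $z\ge1/(m+1)$ shows $f(1)\ge\phi/(2e)$.
  Since $f(t)/t^m$ is nondecreasing for $t>0$,
  $$
  f(\cos m^{-1/2})\le(\cos m^{-1/2})^mf(1)\le e^{-1/2}f(1).
  $$
  Thus $\Omega(f,m^{-1/2})\ge c\phi$, and \eqref{eq:subadd} gives
  $\Omega(f,\eta)\ge c\phi\min(1,\sqrt m\,\eta)$ for all $\eta>0$.
  Theorem \ref{thm:lower} with $n=\min(N,\lfloor\sqrt p\rfloor)$ now
  supplies the design.
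\end{proof}

\subsection{Proof for Section \ref{sec:lasso}}
\begin{proof}[Proof of Theorem \ref{thm:lasso}]
  1) Comparing the criterion at $\widehat\theta$ and at $\theta$,
  $$
  \norm{f(X\widehat\theta)-f(X\theta)}_2^2\le
  2\sigma\sum_ig_i\big[f(X_i\tp\widehat\theta)-f(X_i\tp\theta)\big].
  $$
  Take expectations and apply Lemma \ref{lemma:contraction}.

  2) We may assume $\norm f_*>0$.  Fix $0<G<\norm f_*$ and let
  $n=\lceil GN\eta_N/\sigma\rceil$.  For large $N$, we have
  $p\ge p_0$, $n\le\min(N,\sqrt p)$, and
  $$
  \sigma\eta_N/(2G)\le\eta_n^2\le\sigma\eta_N/G.
  $$
  In particular $\eta_n\to0$, so eventually
  $\Omega(f,\eta_n)\ge G\eta_n$.  Take the design, blocks and interval
  $I$ from the proof of Theorem \ref{thm:lower}.  By
  \eqref{eq:length} and continuity, there are $s_0,s_1\in I$ with
  $$
  f(s_1)-f(s_0)=\delta:=\sqrt{G\sigma\eta_N/8}.
  $$

  By \eqref{eq:blocks}, there is a prior on $\ball$ under which the
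  values of $X\theta$ on the blocks are independent and uniform on
  $\{s_0,s_1\}$.  Only the data in block $l$ carry information on its
  value.  As $N_l\delta^2/\sigma^2\le2N\delta^2/(n\sigma^2)\le1/4$,
  every test between $s_0$ and $s_1$ for that block errs w.p.~at least
  $\prob\{g_1>1/4\}>1/3$.  Rounding $\widehat\mu_i$ to the nearer of
  $f(s_0)$ and $f(s_1)$ is such a test.  Hence for each $i$,
  $|\widehat\mu_i-f(X_i\tp\theta)|\ge\delta/2$ w.p.~at least $1/3$,
  and $\mathcal R\ge\delta^2/12=G\sigma\eta_N/96$.  Let $G$ increase
  to $\norm f_*$.
\end{proof}

\subsection{Proof of Lemmas} \label{sec:lemmas}
\begin{proof}[Proof of Lemma \ref{lemma:entropy}]
  By continuity, it is enough to take the maximum over a finite set of
  probability vectors.  Let $\widehat w$ be a maximizer, chosen as a
  measurable function of $\bg_1,\ldots,\bg_K$.  Given these vectors,
  draw $J_1,\ldots,J_K$ independently from $\widehat w$.  The expected
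  maximum then equals $\sum_k\E[\bg_k\tp\Psi_k(J^k)]$.

  Write $\mathsf H$ for entropy and $\mathsf I$ for mutual
  information, and let $I_k=\mathsf I(\bg_k;J^k)$.  A law with mean
  $z$ has relative entropy at least $\norm z_2^2/2$ with respect to
  the standard Gaussian law, by the variational formula applied to
  $x\mapsto z\tp x$.  Using this for the conditional law of $\bg_k$
  given $J^k$ yields $\E\norm{\E[\bg_k\,|\,J^k]}_2^2\le2I_k$.  By the
  Cauchy--Schwarz inequality,
  $$
  \sum_k\E[\bg_k\tp\Psi_k(J^k)]
  \le\sum_k\sqrt{2I_k\,\E\norm{\Psi_k(J^k)}_2^2}
  \le\sqrt{2V\sum_kI_k/k}.
  $$
  Each $I_k/k$ is clearly at most $\ln M$.  It remains to show that
  the same is true of their sum.

  Let $h(k,l)=k^{-1}\mathsf H(J^k\,|\,\bg_1,\ldots,\bg_l)$, with no
  conditioning when $l=0$.  Given $\bg_1,\ldots,\bg_l$, the indices
  are exchangeable, so
  $\mathsf H(J_s\,|\,J^{s-1},\bg_1,\ldots,\bg_l)$ is nonincreasing in
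  $s$.  As $h(k,l)$ is the average of these numbers over $s\le k$, it
  is nonincreasing in $k$.  In particular,
  \begin{align} \label{eq:han}
    h(k,k-1)\le h(k-1,k-1),\qquad2\le k\le K.
  \end{align}
  Because $\bg_k$ is independent of $\bg_1,\ldots,\bg_{k-1}$,
  \begin{align*}
    I_k\le\mathsf I(\bg_k;J^k,\bg_1,\ldots,\bg_{k-1})
    &=\mathsf I(\bg_k;J^k\,|\,\bg_1,\ldots,\bg_{k-1})\\
    &=k\,[h(k,k-1)-h(k,k)].
  \end{align*}
  By \eqref{eq:han} the sum telescopes, and
  $\sum_kI_k/k\le h(1,0)-h(K,K)\le\ln M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:contraction}]
  We may assume that all $G_i=\norm{f_i}_*$ are finite and that $w$ in
  \eqref{eq:simplex} ranges over a finite set.  For $e\in\{-1,1\}$,
  put
  $$
  y_{iej}=(1+ex_{ij})/2\in[0,1],\qquad
  a_{ie}(w)=\sum_jw_jy_{iej}=(1+et_i(w))/2.
  $$
  Define $\Psi_k$ with values in $\Reals^{2N}$ by
  $$
  \Psi_{k,ie}(j_1,\ldots,j_k)=\frac{G_i}k\sum_{l\le k}y_{iej_l}
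  \prod_{l'\le k,\ l'\ne l}(1-y_{iej_{l'}}).
  $$
  The sum over $l$ is the probability of exactly one success in $k$
  independent trials, so $0\le\Psi_{k,ie}\le G_i/k$.  With
  $a=a_{ie}(w)$ and the convention $0^0=1$,
  $$
  \E_w\Psi_{k,ie}=G_i\,a(1-a)^{k-1},\qquad
  \sum_{k\ge1}k\,\E_w\Psi_{k,ie}^2
  \le G_i^2\sum_{k\ge1}a(1-a)^{k-1}\le G_i^2.
  $$
  The series $\Gamma(w)=\sum_{k\ge1}\bg_k\tp\E_w\Psi_k$ therefore
  converges in $L^2$.  Apply Lemma \ref{lemma:entropy} to its partial
  sums, with $M=2p$ and $V=2\sum_iG_i^2$, and pass to the limit.  This
  gives
  \begin{align} \label{eq:Gamma}
    \E\max_w\Gamma(w)\le2\sqrt{\ln(2p)\sum_iG_i^2}.
  \end{align}

  We next bound the increments of $\Gamma$ from below.  For distinct
  $a,b\in[0,1]$, summing three geometric series,
  \begin{align*}
    \sum_{k\ge1}\big[a(1-a)^{k-1}-b(1-b)^{k-1}\big]^2
    &=\frac a{2-a}+\frac b{2-b}-\frac{2ab}{a+b-ab}\\
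    &=\frac{2(a-b)^2}{(2-a)(2-b)(a+b-ab)}\\
    &\ge\frac{(a-b)^2}{2(a+b)}\ge\frac12\big(\sqrt a-\sqrt b\big)^2.
  \end{align*}
  Let $t_i(w)=\cos\alpha_i$ and $t_i(w')=\cos\beta_i$, with
  $\alpha_i,\beta_i\in[0,\pi]$.  The two values of $\sqrt{a_{ie}(w)}$
  are $\cos(\alpha_i/2)$ and $\sin(\alpha_i/2)$, so
  $$
  \sum_e\Big(\sqrt{a_{ie}(w)}-\sqrt{a_{ie}(w')}\Big)^2
  =4\sin^2\frac{\alpha_i-\beta_i}4
  \ge\frac2{\pi^2}(\alpha_i-\beta_i)^2.
  $$
  It follows that
  $$
  \pi^2\,\E(\Gamma(w)-\Gamma(w'))^2
  \ge\sum_iG_i^2(\alpha_i-\beta_i)^2
  \ge\sum_i\big[f_i(t_i(w))-f_i(t_i(w'))\big]^2.
  $$
  By (F2), $\E\max_w\sum_ig_if_i(t_i(w))\le\pi\,\E\max_w\Gamma(w)$.
  Now use \eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:cube}]
  We may assume $a\ne b$, so $\mu=(a+b)/2\in(-1,1)$.  Let $\one$ be
  the vector of ones.  For $z\in\Reals^n$, let $t\in\{a,b\}^n$
  maximize $z\tp t$, and put $d=z\tp(t-a\one)/2\ge0$.  Then $d$ is the
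  maximum of $z\tp(x-a\one)$ over $x\in I^n$.  By the separating
  hyperplane theorem, it is enough to find a set of at most $p$ points
  of $[-1,1]^n$ that meets every half-space
  $$
  H_z=\{x:z\tp(x-a\one)\ge d\},\qquad z\ne0.
  $$

  First take the $2n$ points obtained from $a\one$ by replacing one
  coordinate with $1$ or $-1$.  One of them lies in $H_z$ unless
  \begin{align} \label{eq:flat}
    0\le\max_{i\le n}(|z_i|-az_i)<d.
  \end{align}
  Suppose \eqref{eq:flat} holds.  Let $Q$ be the law of a vector
  $\varepsilon$ of independent signs with means $t_i$.  Since
  $z_it_i\ge z_ia$, we have
  $z_i(\varepsilon_i-t_i)\le|z_i|-az_i<d$.  The variables
  $U_i=1-z_i(\varepsilon_i-t_i)/d$ are thus nonnegative with mean 1.
  The event $\sum_iU_i<n+1$ says that $z\tp(\varepsilon-t)>-d$, which
  implies $\varepsilon\in H_z$.  By (F4), $Q(H_z)\ge1/13$.

  Let $P$ be the law of $n$ independent signs with mean $\mu$.  Unlike
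  $Q$, it does not depend on $z$.  Writing
  $\bar\alpha=(\alpha+\beta)/2$ and $\nu=|\alpha-\beta|/2$,
  $$
  |t_i-\mu|=\sin\bar\alpha\,\sin\nu,\qquad
  1-\mu^2=1-\cos^2\bar\alpha\,\cos^2\nu\ge\sin^2\bar\alpha.
  $$
  As $\nu\le\eta_n/2$,
  $$
  \int\Big(\frac{\mathrm dQ}{\mathrm dP}\Big)^2\mathrm dP
  =\prod_{i\le n}\Big(1+\frac{(t_i-\mu)^2}{1-\mu^2}\Big)
  \le e^{n\nu^2}\le(2p)^{1/4}.
  $$
  By the Cauchy--Schwarz inequality,
  $P(H_z)\ge\delta:=(2p)^{-1/4}/169$ for every $z$ satisfying
  \eqref{eq:flat}.  By (F5), a single set of at most
  $C(n/\delta)\ln(1/\delta)$ sign vectors meets all these half-spaces.
  Since $n\le\sqrt p$, we have used at most $Cp^{3/4}\ln(2p)$ points
  in all, which is at most $p$ once $p$ exceeds an absolute constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{asadi} A.~Asadi, E.~Abbe and S.~Verd\'u.  Chaining mutual
  information and tightening generalization bounds.  \emph{Advances in
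    Neural Information Processing Systems} 31, 2018.
\bibitem{beyhum} J.~Beyhum and F.~Portier.  High-dimensional nonconvex
  lasso-type $M$-estimators.  arXiv:2204.05792, 2022.
\bibitem{chi} Z.~Chi.  A local stochastic Lipschitz condition with
  application to Lasso for high dimensional generalized linear models.
  arXiv preprint, September 2010.
\bibitem{chi2} Z.~Chi.  Stochastic Lipschitz continuity for high
  dimensional Lasso with multiple linear covariate structures or
  hidden linear covariates.  arXiv:1011.1384, 2010.
\bibitem{ditzian} Z.~Ditzian and V.~Totik.  \emph{Moduli of
    Smoothness}.  Springer, 1987.
\bibitem{elsener} A.~Elsener and S.~van de Geer.  Sharp oracle
  inequalities for stationary points of nonconvex penalized
  M-estimators.  arXiv:1802.09733, 2018.
\bibitem{feige} U.~Feige.  On sums of independent random variables
  with unbounded variance and estimating the average degree in a
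  graph.  \emph{SIAM J. Comput.} 35:964--984, 2006.
\bibitem{giannopoulos} A.~Giannopoulos and M.~Hartzoulaki.  Random
  spaces generated by vertices of the cube.  \emph{Discrete Comput.
    Geom.} 28:255--273, 2002.
\bibitem{guedon} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson
  and H.~Rauhut.  On the geometry of polytopes generated by
  heavy-tailed random vectors.  \emph{Commun. Contemp. Math.} 24,
  2022.
\bibitem{han} T.~S. Han.  Nonnegative entropy measures of multivariate
  symmetric correlations.  \emph{Inform. Control} 36:133--156, 1978.
\bibitem{haussler} D.~Haussler and E.~Welzl.  $\varepsilon$-nets and
  simplex range queries.  \emph{Discrete Comput. Geom.} 2:127--151,
  1987.
\bibitem{klein} T.~Klein and E.~Rio.  Concentration around the mean
  for maxima of empirical processes.  \emph{Ann. Probab.}
  33:1060--1077, 2005.
\bibitem{lt} M.~Ledoux and M.~Talagrand.  \emph{Probability in Banach
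    Spaces}.  Springer, 1991.
\bibitem{matousek} J.~Matou\v sek.  \emph{Lectures on Discrete
    Geometry}.  Springer, 2002.
\bibitem{maurer} A.~Maurer.  A vector-contraction inequality for
  Rademacher complexities.  \emph{Algorithmic Learning Theory}, 2016.
\bibitem{mcdiarmid} C.~McDiarmid.  On the method of bounded
  differences.  \emph{Surveys in Combinatorics}, 148--188.  Cambridge
  University Press, 1989.
\bibitem{mei} S.~Mei, Y.~Bai and A.~Montanari.  The landscape of
  empirical risk for nonconvex losses.  \emph{Ann. Statist.}
  46:2747--2774, 2018.
\bibitem{pisier} G.~Pisier.  Remarques sur un r\'esultat non publi\'e
  de B.~Maurey.  \emph{S\'eminaire d'Analyse Fonctionnelle},
  \'Ecole Polytechnique, 1980--1981.
\bibitem{rwy} G.~Raskutti, M.~J. Wainwright and B.~Yu.  Minimax rates
  of estimation for high-dimensional linear regression over
  $\ell_q$-balls.  \emph{IEEE Trans. Inform. Theory} 57:6976--6994,
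  2011.
\bibitem{russo} D.~Russo and J.~Zou.  Controlling bias in adaptive
  data analysis using information theory.  \emph{AISTATS}, 2016.
\bibitem{vdg00} S.~van de Geer.  \emph{Empirical Processes in
    M-Estimation}.  Cambridge University Press, 2000.
\bibitem{vdg13} S.~van de Geer.  Generic chaining and the
  $\ell_1$-penalty.  \emph{J. Statist. Plann. Inference}
  143:1001--1012, 2013.
\bibitem{vershynin} R.~Vershynin.  \emph{High-Dimensional
    Probability}.  Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
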